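# A leave-one-out proof of the limit theorem for pooled Hill estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Daouia, Padoan and Stupfler (2024) on the joint asymptotic normality and optimal pooling of a fixed number of Hill estimators. The assumptions are unchanged: i.i.d. observation vectors, continuous heavy-tailed margins satisfying a second-order condition, pairwise tail copulae, asymptotically proportional sample sizes, asymptotically proportional intermediate sequences, and finite asymptotic bias. The random threshold of each estimator is removed by an exact mean square identity, proved by leaving out one observation. No empirical process, Bahadur–Kiefer representation or limit distribution for the threshold is needed. For i.i.d. data split over a fixed number of machines, the same argument weakens a condition under which the variance-optimal distributed estimator is asymptotically equivalent to the full-sample Hill estimator.

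*Keywords:* Heavy tails; Hill estimator; Leave-one-out; Pooling; Tail copula

## 1. Introduction

Tail indices are estimated from few observations, so there is much to gain from combining the Hill estimators [10] of several samples. The samples may have different lengths and their extremes may be dependent. Choosing the weights therefore requires the joint limiting distribution of the estimators. For a single estimator, Rényi's representation [13] supplies independent summands. For several estimators it does not suffice, because each sample is sorted in its own order and cut at its own random threshold.

Dematteo and Clémençon [7] handled this, for equal sample sizes and under von Mises conditions, with a functional central limit theorem and a Bahadur–Kiefer representation. Unequal sample sizes were considered by Kinsvater, Fried and Lilienthal [12] and by Ahmed and Einmahl [2]. Another approach, which goes back at least to Hsing [11], compares the Hill estimator with a statistic having a deterministic threshold. Stupfler [14] proved a general representation of this kind, after which joint convergence follows from Lyapunov's theorem.

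The result considered here is Theorem 1 of Daouia, Padoan and Stupfler [5], on which their pooling theory rests. Their proof imports Stupfler's representation and two of his lemmas, linearizes a ratio of sums, adapts a third lemma to compute four covariances, and divides the data into blocks according to sample size. More recently, Chen and Zhou [3] passed to deterministic thresholds in high dimension by means of the Bahadur–Kiefer process. Daouia, Hachem and Stupfler [4] developed a derandomization theory for heterogeneous and serially dependent data. As described in their abstract, it gives the limiting distribution of empirical excesses jointly with that of the threshold.

The contribution of this paper is a proof of Theorem 1 of [5] in which the fluctuations of the threshold are never studied. After transformation to exponential margins, replacing the random threshold by a fixed one in a suitably centered sum produces a mean square error *exactly equal* to the expected number of observations that change sides. This identity takes a few lines to prove. The only outside results used are Rényi's representation, a deterministic inequality for regularly varying functions, the law of large numbers and the central limit theorem. These are essentially the tools of the textbook proof for a single Hill estimator [6, Theorem 3.2.5].

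Section 2 states the theorem and explains the argument. Section 3 draws a consequence for distributed inference, and Section 4 discusses scope. The proofs are in Appendices A and B.

## 2. Pooling Hill estimators

### 2.1. Joint convergence and optimal weights

Fix $m\ge 1$ and let $(X_{i,1},\dots,X_{i,m})^\top$, $i\ge1$, be independent copies of a vector $(X_1,\dots,X_m)^\top$ with continuous marginal distribution functions $F_j$. The $j$th sample is $X_{1,j},\dots,X_{n_j,j}$. Write $\overline F_j=1-F_j$ and $U_j(y)=\inf\{x:1/\overline F_j(x)\ge y\}$. The two model assumptions are as follows.

$\mathcal C_2(\gamma_j,\rho_j,A_j)$: There are $\gamma_j>0$, $\rho_j\le0$ and a function $A_j$ of constant sign, tending to $0$ at infinity, such that
$$
\lim_{y\to\infty}\frac1{A_j(y)}\left(\frac{U_j(yz)}{U_j(y)}-z^{\gamma_j}\right)=z^{\gamma_j}\int_1^z w^{\rho_j-1}\,dw\qquad\text{for all }z>0.
$$

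$\mathcal J(\mathbf R)$: For $j\ne\ell$, the function $\overline C_{j,\ell}(u,v)=\mathbb P(\overline F_j(X_j)\le u,\ \overline F_\ell(X_\ell)\le v)$ satisfies
$$
\lim_{s\to\infty}s\,\overline C_{j,\ell}(x/s,y/s)=R_{j,\ell}(x,y)\qquad\text{for all }x,y>0.
$$

With $X_{1:n_j,j}\le\dots\le X_{n_j:n_j,j}$ the order statistics of sample $j$, the marginal and pooled Hill estimators are
$$
\widehat\gamma_j(k_j)=\frac1{k_j}\sum_{i=1}^{k_j}\log\frac{X_{n_j-i+1:n_j,j}}{X_{n_j-k_j:n_j,j}},\qquad
\widehat\gamma_n(\boldsymbol\omega)=\sum_{j=1}^m\omega_j\widehat\gamma_j(k_j).
$$
A *weight vector* is any $\boldsymbol\omega\in\mathbb R^m$ with $\boldsymbol\omega^\top\mathbf 1=1$. Put $n=\sum_jn_j$ and $k=\sum_jk_j$. The integers $n_j$ and $k_j$ depend on $n$, and limits are taken as $n\to\infty$.

**Theorem 1** (Daouia, Padoan and Stupfler [5]). *Assume $\mathcal J(\mathbf R)$. For every $j$, assume $\mathcal C_2(\gamma_j,\rho_j,A_j)$, $k_j\to\infty$, $k_j/n_j\to0$ and*
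$$
\frac{n_1}{n_j}\to b_j\in(0,\infty),\qquad\frac{k_1}{k_j}\to c_j\in(0,\infty),\qquad\sqrt{k_j}\,A_j(n_j/k_j)\to\lambda_j\in\mathbb R .
$$
*Then*
$$
\left(\sqrt{k_j}\,(\widehat\gamma_j(k_j)-\gamma_j)\right)_{1\le j\le m}\xrightarrow{d}\mathcal N(\boldsymbol B,\mathbf V),\tag{1}
$$
*where*
$$
B_j=\frac{\lambda_j}{1-\rho_j},\qquad \mathbf V_{j,j}=\gamma_j^2,\qquad
\mathbf V_{j,\ell}=\gamma_j\gamma_\ell\,\frac{R_{j,\ell}(b_jc_\ell,\,b_\ell c_j)}{\max(b_j,b_\ell)\sqrt{c_jc_\ell}}\quad(j\neq\ell).
$$

*Suppose in addition that all $\gamma_j$ equal $\gamma$. Set $\mathbf D_{\boldsymbol c}=(\sum_ic_i^{-1})\operatorname{diag}(c_1,\dots,c_m)$, $\boldsymbol B_{\boldsymbol c}=\mathbf D_{\boldsymbol c}^{1/2}\boldsymbol B$ and $\mathbf V_{\boldsymbol c}=\mathbf D_{\boldsymbol c}^{1/2}\mathbf V\mathbf D_{\boldsymbol c}^{1/2}$. For every weight vector $\boldsymbol\omega$ and all random weight vectors $\widehat{\boldsymbol\omega}_n\xrightarrow{\mathbb P}\boldsymbol\omega$,*
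$$
\sqrt k\,(\widehat\gamma_n(\boldsymbol\omega)-\gamma)\xrightarrow{d}\mathcal N(\boldsymbol\omega^\top\boldsymbol B_{\boldsymbol c},\,\boldsymbol\omega^\top\mathbf V_{\boldsymbol c}\boldsymbol\omega),\qquad
\sqrt k\,(\widehat\gamma_n(\widehat{\boldsymbol\omega}_n)-\widehat\gamma_n(\boldsymbol\omega))\xrightarrow{\mathbb P}0.\tag{2}
$$
*Positive definiteness of $\mathbf V$ and of $\mathbf V_{\boldsymbol c}$ are equivalent. When it holds, put*
$$
\alpha=\mathbf 1^\top\mathbf V_{\boldsymbol c}^{-1}\mathbf 1,\qquad\beta=\mathbf 1^\top\mathbf V_{\boldsymbol c}^{-1}\boldsymbol B_{\boldsymbol c},\qquad\delta=1+\boldsymbol B_{\boldsymbol c}^\top\mathbf V_{\boldsymbol c}^{-1}\boldsymbol B_{\boldsymbol c},\qquad\Delta=\alpha\delta-\beta^2 .
$$

1. *(Variance-optimal weights) The only weight vector minimizing $\boldsymbol\omega^\top\mathbf V_{\boldsymbol c}\boldsymbol\omega$ is $\boldsymbol\omega^{(\mathrm{Var})}=\mathbf V_{\boldsymbol c}^{-1}\mathbf 1/\alpha$. Its limiting distribution in (2) is $\mathcal N(\beta/\alpha,1/\alpha)$.*

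2. *(AMSE-optimal weights) The only weight vector minimizing $\mathrm{AMSE}(\boldsymbol\omega)=k^{-1}[(\boldsymbol\omega^\top\boldsymbol B_{\boldsymbol c})^2+\boldsymbol\omega^\top\mathbf V_{\boldsymbol c}\boldsymbol\omega]$ is $\boldsymbol\omega^{(\mathrm{AMSE})}=\mathbf V_{\boldsymbol c}^{-1}(\delta\mathbf 1-\beta\boldsymbol B_{\boldsymbol c})/\Delta$. The minimum is $\delta/(k\Delta)$, and the limiting distribution in (2) is $\mathcal N(\beta/\Delta,\ \delta/\Delta-\beta^2/\Delta^2)$.*

### 2.2. Removing the random threshold

**Remark 1** (On the mechanism of the proof). For i.i.d. unit exponential variables $E_1,\dots,E_\nu$, let $N(t)$ be the number that exceed $t$, and let $S(t)=\sum_i(E_i-t-1)\mathbb 1_{\{E_i>t\}}$. If $T$ is the $(\kappa+1)$th largest observation, then $S(T)/\kappa$ is the error of the Hill estimator for the Pareto sample $(e^{E_i})$. Lemma B.1 shows that
$$
\mathbb E\,(S(T)-S(t))^2=\mathbb E\,|N(t)-\kappa|.
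$$
At $t=\log(\nu/\kappa)$, the right-hand side is the mean absolute deviation of a binomial variable with mean $\kappa$, and so is at most $\sqrt\kappa$. Hence $S(T)/\sqrt\kappa$ may be replaced by $S(t)/\sqrt\kappa$. Each term of $S(t)$ depends on one unsorted observation, so the dependence between samples is retained.

**Remark 2** (On the origin of the ingredients). Comparing a statistic with an independent sum through second moments is the idea of Hájek's projection method [9], and leave-one-out conditioning is a standard device. The identity above can also be read as the isometry for the counting process martingale $S(t)-S(0)$ familiar from survival analysis [1], although its proof here uses no martingale theory. The summands of $S(t)$ are the exponential-scale version of those in [3] and [5]. The bias is treated as in [6, Theorem 3.2.5]. The cancellation by homogeneity in Lemma B.3 and the passage from (1) to (2) follow [5], and are proved again below. The simplification consists in using the exact identity in place of an asymptotic derandomization theorem.

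## 3. A consequence for distributed inference

Suppose that all the $X_{i,j}$ are i.i.d., with sample $j$ stored on machine $j$. The variance-optimal weights are then the limits of the $k_j/k$. The benchmark is the Hill estimator $\widehat\gamma_n^{(\mathrm{Hill})}(k)$ computed from all $n$ observations.

**Corollary 1.** *Let $m$ be fixed, and let the $X_{i,j}$ be i.i.d. with a continuous distribution function satisfying $\mathcal C_2(\gamma,\rho,A)$. Assume $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)\to\lambda\in\mathbb R$. Assume also that $k_j/k\to p_j>0$ and $k_j/n_j=(k/n)(1+\mathrm o(1))$ for each $j$. Then*
$$
\sqrt k\left(\sum_{j=1}^m\frac{k_j}k\,\widehat\gamma_j(k_j)-\widehat\gamma_n^{(\mathrm{Hill})}(k)\right)\xrightarrow{\mathbb P}0.
$$

**Remark 3** (Comparison with the earlier result). Theorem 3 of [5] obtains this equivalence under the stronger condition $k_j/n_j=(k/n)(1+\mathrm O(1/\sqrt k))$.

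## 4. Discussion

The proof of (1) covers $\rho_j=0$, nonzero bias, asymptotic independence and singular $\mathbf V$ without separate cases. It involves no ratio to linearize, one covariance computation, and no ordering or blocking of the samples. The only asymptotic property of the threshold that it uses is consistency.

Lemma B.1 does require i.i.d. observations within each sample. It therefore does not replace the theory of [4] for heterogeneous or serially dependent data. The results of [5] on extreme quantiles, a growing number of machines and filtering are not reproved here.

## Appendix A: The algebra of optimal weights

**Lemma A.1.** *Let $\boldsymbol\Sigma$ be a symmetric positive definite $m\times m$ matrix and let $\boldsymbol\mu\in\mathbb R^m$. Define $\alpha,\beta,\delta,\Delta$ as in Theorem 1, with $(\boldsymbol\mu,\boldsymbol\Sigma)$ in place of $(\boldsymbol B_{\boldsymbol c},\mathbf V_{\boldsymbol c})$. Then $\Delta>0$, and $\boldsymbol\omega_*=\boldsymbol\Sigma^{-1}(\delta\mathbf 1-\beta\boldsymbol\mu)/\Delta$ is the only weight vector minimizing $(\boldsymbol\omega^\top\boldsymbol\mu)^2+\boldsymbol\omega^\top\boldsymbol\Sigma\boldsymbol\omega$. The minimum is $\delta/\Delta$, and $\boldsymbol\mu^\top\boldsymbol\omega_*=\beta/\Delta$.*

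**Proof of Lemma A.1.** The Cauchy–Schwarz inequality gives $\beta^2\le\alpha(\delta-1)$, so $\Delta\ge\alpha>0$. By direct multiplication, $\mathbf 1^\top\boldsymbol\omega_*=1$ and $\boldsymbol\mu^\top\boldsymbol\omega_*=(\delta\beta-\beta(\delta-1))/\Delta=\beta/\Delta$. The positive definite matrix $\mathbf Q=\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top$ therefore satisfies $\mathbf Q\boldsymbol\omega_*=(\delta/\Delta)\mathbf 1$. Every weight vector has the form $\boldsymbol\omega=\boldsymbol\omega_*+\boldsymbol h$ with $\boldsymbol h^\top\mathbf 1=0$, and then $\boldsymbol\omega^\top\mathbf Q\boldsymbol\omega=\delta/\Delta+\boldsymbol h^\top\mathbf Q\boldsymbol h$. $\square$

## Appendix B: Proofs of the limit theorems

### B.1. Auxiliary results

Besides the law of large numbers, we use three classical facts.

**(R)** *Rényi's representation* [13]. In an i.i.d. unit exponential sample, the excesses of the $\kappa$ largest values over the $(\kappa+1)$th largest are distributed as the order statistics of $\kappa$ i.i.d. unit exponential variables.

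**(D)** *Drees's inequality* ([8]; see [6, Theorem B.2.18], applied to $\log(y^{-\gamma}U(y))$). Let $U$ satisfy $\mathcal C_2(\gamma,\rho,A)$. Put $g(t)=\log U(e^t)-\gamma t$ and $\psi(x)=\int_0^xe^{\rho w}dw$. There is a function $A_0\sim A$ such that, for each $\varepsilon>0$,
$$
\left|\frac{g(t+x)-g(t)}{A_0(e^t)}-\psi(x)\right|\le\varepsilon\, e^{\rho x+|x|/2}
$$
whenever $\min(t,t+x)$ is large enough.

**(L)** *Lyapunov's theorem* (see [15, Proposition 2.27]). Consider a triangular array of centered random vectors $\boldsymbol W_i\in\mathbb R^m$, independent within each row. If $\sum_i\operatorname{Cov}(\boldsymbol W_i)\to\mathbf V$ and $\sum_i\mathbb E|W_{i,j}|^3\to0$ for each $j$, then $\sum_i\boldsymbol W_i\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf V)$. The matrix $\mathbf V$ may be singular.

Define $\phi(x)=(x-1)\mathbb 1_{\{x>0\}}$. If $E$ is unit exponential and $a,b\ge0$, then
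$$
\mathbb E\,\phi(E-a)=0,\qquad\mathbb E[\phi(E-a)\phi(E-b)]=e^{-\max(a,b)},\qquad\mathbb E|\phi(E-a)|^3=e^{-a}\,\mathbb E|E-1|^3.\tag{B.1}
$$
All three follow from lack of memory. For the second, take $a\le b$: the expectation is $e^{-b}\,\mathbb E[(E-1+b-a)(E-1)]=e^{-b}$.

The first two lemmas concern a single sample. For i.i.d. unit exponential variables $E_1,\dots,E_\nu$ and an integer $1\le\kappa<\nu$, write
$$
T=E_{\nu-\kappa:\nu},\qquad S(t)=\sum_{i=1}^\nu\phi(E_i-t),\qquad N(t)=\sum_{i=1}^\nu\mathbb 1_{\{E_i>t\}}.
$$

**Lemma B.1.** *For every $t\ge0$, $\ \mathbb E\,(S(T)-S(t))^2=\mathbb E\,|N(t)-\kappa|$.*

**Proof of Lemma B.1.** By (R), $\mathbb E\,S(T)^2=\kappa$. By (B.1), $\mathbb E\,S(t)^2=\mathbb E\,N(t)$. It remains to compute the cross term.

Let $T_i$ be the $\kappa$th largest of the observations other than $E_i$. If $E_i$ is among the $\kappa$ largest of the full sample, then $T_i=T$. Otherwise $E_i\le T\le T_i$. Thus, almost surely,
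$$
\phi(E_i-T)=\phi(E_i-T_i)\qquad\text{and}\qquad E_i>T\iff E_i>T_i .
$$
Condition on the observations other than $E_i$. This fixes $T_i$ and every term of $S(t)$ except the $i$th, while $E_i$ remains unit exponential. The first two identities in (B.1) give
$$
\mathbb E[\phi(E_i-T)\,S(t)]=\mathbb E\,e^{-\max(T_i,t)}=\mathbb P(E_i>\max(T_i,t))=\mathbb P(E_i>\max(T,t)).
$$
Exactly $\min(\kappa,N(t))$ observations exceed both $T$ and $t$. Summing over $i$ therefore yields $\mathbb E[S(T)S(t)]=\mathbb E\min(\kappa,N(t))$. The result follows from $\kappa+N(t)-2\min(\kappa,N(t))=|N(t)-\kappa|$. $\square$

**Lemma B.2.** *Let $\widehat\gamma(\kappa)$ be the Hill estimator of an i.i.d. sample $Z_1,\dots,Z_\nu$ whose distribution function $F$ is continuous and satisfies $\mathcal C_2(\gamma,\rho,A)$. Take $E_i=-\log\overline F(Z_i)$. Let $\nu,\kappa,t$ be deterministic sequences with $\kappa\to\infty$, $\kappa/\nu\to0$, $\nu e^{-t}/\kappa\to1$ and $\sqrt\kappa A(e^t)\to\lambda\in\mathbb R$. Then*
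$$
\sqrt\kappa\,(\widehat\gamma(\kappa)-\gamma)=\gamma\,\frac{S(t)}{\sqrt\kappa}+\frac\lambda{1-\rho}+\mathrm o_{\mathbb P}(1).
$$

**Proof of Lemma B.2.** Since $F$ is continuous, the $E_i$ are unit exponential and $Z_i=U(e^{E_i})$ almost surely. Note that $t\to\infty$. For fixed $x\in\mathbb R$, the binomial variable $N(t+x)$ has mean asymptotic to $\kappa e^{-x}$ and variance $\mathrm O(\kappa)$. Hence $N(t+x)/\kappa\to e^{-x}$ in $L^2$. Using Lemma B.1 for $x=0$, and the equivalence $T>t+x\iff N(t+x)>\kappa$ for $x\neq0$, we obtain
$$
\frac{S(T)-S(t)}{\sqrt\kappa}\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\xi:=T-t\xrightarrow{\mathbb P}0.\tag{B.2}
$$

We may thus work on the event $\{\xi\ge-1\}$, where the logarithms below are eventually well defined. With $Y_i=E_{\nu-i+1:\nu}-T$, the definition of $g$ gives
$$
\sqrt\kappa\,(\widehat\gamma(\kappa)-\gamma)=\gamma\,\frac{S(T)}{\sqrt\kappa}+\frac1\kappa\sum_{i=1}^\kappa\sqrt\kappa\,[g(T+Y_i)-g(T)].\tag{B.3}
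$$
On $[-1,\infty)$, both $|\psi(x)|$ and $e^{\rho x+|x|/2}$ are bounded by a constant times $e^{x/2}$. Since $\sqrt\kappa A_0(e^t)\to\lambda$, (D) provides a deterministic sequence $\varepsilon_n\to0$ such that
$$
\left|\sqrt\kappa\,[g(t+x)-g(t)]-\lambda\psi(x)\right|\le\varepsilon_ne^{x/2}\qquad\text{for all }x\ge-1.
$$
Apply this at $x=\xi+Y_i$ and at $x=\xi$. As $\psi(\xi+Y_i)-\psi(\xi)=e^{\rho\xi}\psi(Y_i)$,
$$
\left|\sqrt\kappa\,[g(T+Y_i)-g(T)]-\lambda e^{\rho\xi}\psi(Y_i)\right|\le2\varepsilon_ne^{\xi/2}e^{Y_i/2}.
$$
By (R) and the law of large numbers, the averages of $\psi(Y_i)$ and of $e^{Y_i/2}$ over $i\le\kappa$ converge in probability to $\mathbb E\,\psi(E)=1/(1-\rho)$ and $\mathbb E\,e^{E/2}=2$. The last term in (B.3) therefore converges in probability to $\lambda/(1-\rho)$. Finally, (B.2) allows $S(T)$ to be replaced by $S(t)$. $\square$

The third lemma identifies the covariance between two margins.

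**Lemma B.3.** *Assume $\mathcal J(\mathbf R)$. Fix $j\ne\ell$, and put $E=-\log\overline F_j(X_j)$ and $E'=-\log\overline F_\ell(X_\ell)$. Let $s,t,t'$ be deterministic sequences with $s\to\infty$, $se^{-t}\to x\in(0,\infty)$ and $se^{-t'}\to y\in(0,\infty)$. Then*
$$
s\,\mathbb E[\phi(E-t)\phi(E'-t')]\to R_{j,\ell}(x,y).
$$

**Proof of Lemma B.3.** The function $\overline C_{j,\ell}$ has uniform margins, so it is $1$-Lipschitz in each argument. Hence, for $u,v\ge0$,
$$
s\,\mathbb P(E>t+u,\ E'>t'+v)=s\,\overline C_{j,\ell}(e^{-t-u},e^{-t'-v})\to r(u,v):=R_{j,\ell}(xe^{-u},ye^{-v}).
$$
Since $\overline C_{j,\ell}(a,b)\le\min(a,b)\le\sqrt{ab}$, the left-hand side is bounded by a constant times $e^{-(u+v)/2}$. Write $\phi(z)=\int_0^\infty\mathbb 1_{\{z>u\}}du-\mathbb 1_{\{z>0\}}$. By Fubini's theorem and dominated convergence, the required limit exists and equals
$$
\int_0^\infty\!\!\int_0^\infty r(u,v)\,du\,dv-\int_0^\infty r(u,0)\,du-\int_0^\infty r(0,v)\,dv+r(0,0).
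$$
By its definition $R_{j,\ell}$ is homogeneous of degree one, so $r(u,v)=e^{-v}r(u-v,0)$ for $u>v$. The part of the double integral over $\{u>v\}$ is therefore $\int_0^\infty r(u,0)\,du$. In the same way, the part over $\{v>u\}$ is $\int_0^\infty r(0,v)\,dv$. Only $r(0,0)=R_{j,\ell}(x,y)$ remains. $\square$

### B.2. Main results

**Proof of Theorem 1.** Let $E_{i,j}=-\log\overline F_j(X_{i,j})$ and $t_j=\log(n_j/k_j)$. Define independent random vectors $\boldsymbol W_1,\dots,\boldsymbol W_n$ by
$$
W_{i,j}=\frac{\gamma_j}{\sqrt{k_j}}\,\phi(E_{i,j}-t_j)\,\mathbb 1_{\{i\le n_j\}}.
$$
By Lemma B.2, applied to each sample, the vector in (1) equals $\boldsymbol B+\sum_i\boldsymbol W_i+\mathrm o_{\mathbb P}(1)$. By (B.1), the $\boldsymbol W_i$ are centered and
$$
\sum_i\mathbb E\,W_{i,j}^2=\gamma_j^2,\qquad\sum_i\mathbb E|W_{i,j}|^3=\frac{\gamma_j^3\,\mathbb E|E-1|^3}{\sqrt{k_j}}\to0.
$$
For $j\ne\ell$, put $s=\min(n_j,n_\ell)/\sqrt{k_jk_\ell}$ and $d=\max(b_j,b_\ell)\sqrt{c_jc_\ell}$. Then $se^{-t_j}\to b_jc_\ell/d$ and $se^{-t_\ell}\to b_\ell c_j/d$, and in particular $s\to\infty$. Lemma B.3 and homogeneity give
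$$
\sum_i\mathbb E[W_{i,j}W_{i,\ell}]=\gamma_j\gamma_\ell\,s\,\mathbb E[\phi(E_{1,j}-t_j)\phi(E_{1,\ell}-t_\ell)]\to\gamma_j\gamma_\ell\,\frac{R_{j,\ell}(b_jc_\ell,b_\ell c_j)}d=\mathbf V_{j,\ell}.
$$
Now (L) proves (1).

Suppose that all $\gamma_j$ equal $\gamma$. Since $k/k_j\to c_j\sum_ic_i^{-1}$, (1) shows that
$$
\boldsymbol G_n:=\left(\sqrt k\,(\widehat\gamma_j(k_j)-\gamma)\right)_{1\le j\le m}\xrightarrow{d}\mathcal N(\boldsymbol B_{\boldsymbol c},\mathbf V_{\boldsymbol c}).
$$
The two quantities in (2) are $\boldsymbol\omega^\top\boldsymbol G_n$ and $(\widehat{\boldsymbol\omega}_n-\boldsymbol\omega)^\top\boldsymbol G_n$, so (2) follows. The equivalence of positive definiteness holds because $\mathbf D_{\boldsymbol c}$ is invertible. Statements 1 and 2 follow from (2) and Lemma A.1 with $\boldsymbol\Sigma=\mathbf V_{\boldsymbol c}$, taking $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\mu=\boldsymbol B_{\boldsymbol c}$ respectively. $\square$

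**Proof of Corollary 1.** Use the same level $t=\log(n/k)$ on every machine, and let $S_j(t)$ be the sum $S(t)$ formed from sample $j$. Since $n_je^{-t}/k_j\to1$ and $\sqrt{k_j}A(e^t)\to\sqrt{p_j}\,\lambda$, Lemma B.2 applies to each sample. Multiply the $j$th expansion by $\sqrt{k_j/k}$ and add, using $\sum_jp_j=1$:
$$
\sqrt k\left(\sum_{j=1}^m\frac{k_j}k\,\widehat\gamma_j(k_j)-\gamma\right)=\frac\gamma{\sqrt k}\sum_{j=1}^mS_j(t)+\frac\lambda{1-\rho}+\mathrm o_{\mathbb P}(1).
$$
Lemma B.2, applied to all $n$ observations, gives the same expansion for $\sqrt k\,(\widehat\gamma_n^{(\mathrm{Hill})}(k)-\gamma)$. $\square$
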